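# A sharp prophet inequality for a sequential selection process with constant replenishment and concave rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A store of finite capacity receives the same number of units in every period. In each period a nondecreasing concave reward function with finite mean is drawn independently from a known distribution, and a decision maker chooses how many units to spend on it. We prove that the optimal long-run average reward is at least $\Gamma=0.745\ldots$ times that of a prophet who knows all the reward functions in advance. The bound holds for every capacity and every supply, and no larger constant does. Here $\Gamma$ is the Hill–Kertz constant, and the classical prophet inequality for i.i.d. variables is contained in the case of linear rewards. The theorem gives sharp bounds on the value of foresight in Ikuta's inventory problem with bounded convex costs and in his customer selection problem with unit service times. It is false without replenishment: for a fixed stock, concave rewards can bring the ratio arbitrarily close to $\sqrt3-1<\Gamma$, or below it.

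## CONTENTS

1. INTRODUCTION
2. DERIVATION OF FUNDAMENTAL INEQUALITY
3. SEQUENTIAL SELECTION PROCESS
   - 3.1 Finite time horizon process
   - 3.2 Infinite time horizon process
4. APPLICATIONS
   - 4.1 Inventory problem
   - 4.2 Customer selection problem
   - 4.3 Target attacking problem

REFERENCES

## 1. INTRODUCTION

This paper determines how much can be lost for lack of foresight in a decision model that underlies the inventory and customer selection problems of Ikuta [7]. A store holds at most $N$ units and receives $w$ units in every period, where $1\le w\le N$ are integers. In each period a vector $\theta$ is drawn, independently of the past, from a known distribution. Having seen $\theta$ and holding $i$ units, the decision maker spends $r\in\{0,\dots,i\}$ of them and gains $h(r,\theta)$. The next period begins with $\min\{N,i-r+w\}$ units.

Writing $\Delta h(r,\theta)=h(r,\theta)-h(r-1,\theta)$, we assume

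$$h(0,\theta)=0,\qquad \Delta h(1,\theta)\ge\dots\ge\Delta h(N,\theta)\ge0,\qquad E\,h(N,\theta)<\infty. \tag{1.1}$$

The marginal rewards within one period may be dependent in any way, and one period may be worth the entire stock.

The maximum expected reward $v_i(t)$ over $t$ periods, starting with $i$ units, satisfies $v_i(0)=0$ and the fundamental expression

$$v_i(t)=E\max_{0\le r\le i}\bigl\{h(r,\theta)+v_{\min\{N,\,i-r+w\}}(t-1)\bigr\},\qquad 0\le i\le N. \tag{1.2}$$

Unrolling the recursion for the stock shows that a plan $r_1,\dots,r_t$ is feasible from a full store if and only if

$$\sum_{j\in J}r_j\le N+w(|J|-1)\quad\text{for every interval } J \text{ of periods.} \tag{1.3}$$

A *prophet* sees $\theta_1,\dots,\theta_t$ beforehand and maximizes $\sum_j h(r_j,\theta_j)$ subject to (1.3). Let $M(t)$ be the expectation of this maximum. A larger stock is never a disadvantage, so $v_N(t)$ and $M(t)$ are subadditive in $t$. Hence the limits

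$$g=\lim_{t\to\infty}v_N(t)/t,\qquad G=\lim_{t\to\infty}M(t)/t$$

exist. Put $k(u)=u(1-\ln u)$ on $[0,1]$, with $k(0)=0$, and define $b>0$ and $\Gamma$ by

$$\int_0^1\frac{du}{b+k(u)}=1,\qquad \Gamma=\frac1{1+b}. \tag{1.4}$$

It is known that $b=0.341\ldots$ and $\Gamma=0.745\ldots$ [8]. Our estimates use only $0.34<b<0.35$.

**THEOREM 1**

(a) Under (1.1), for all $1\le w\le N$ and all $t$ we have $v_N(t)\ge\Gamma tG$. In particular,
$$g\ge\Gamma G.$$

(b) For every $w$ and every $\varepsilon>0$ there are a capacity $N$ and bounded linear rewards $h(r,\theta)=\theta r$ such that $g<(\Gamma+\varepsilon)G$.

Ikuta [7] proved the monotonicity of marginal values in problems of this kind and deduced the form of the optimal rules. Theorem 1 says how good those rules are.

The constant comes from the problem of stopping an i.i.d. sequence. Hill and Kertz [6] characterized the worst ratio for each length of the sequence, Kertz [8] found its limit $\Gamma$, and Correa et al. [2] proved that $\Gamma$ is guaranteed for every length. Selection of several units, one per period, is studied in [1]. When one arrival may take many units with diminishing returns, Ehsani et al. [4] guarantee $1-1/e$ for a fixed stock and random order. Oliveira, Singh and Singla [12] obtain the sharp factor $1/2$ for divisible items and non-identical distributions. Among stationary models, $1/2$ is sharp for goods that arrive and perish at random (Kessel et al. [9]) and for a single reusable resource (Faw et al. [5]).

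We know of no earlier guarantee above $1-1/e$ for the present model. The usual comparison with the relaxation $E\,r(\theta)\le w$ cannot give one. Indeed, if $h=\theta r$, $N=nw$, and $\theta$ is $1$ with probability $1/n$ and $0$ otherwise, the relaxation has value $w$ while $g\le w(1-(1-1/n)^n)$. Nor is it automatic that concave rewards are no harder than linear ones: without replenishment they are strictly harder (section 4.3).

The proof treats each price level separately. At one level, the prophet is limited by the overflow of a finite dam fed by a random walk. For the decision maker, we average (1.2) over a random initial stock whose law depends only on $N$. The two sides are joined by an inequality for arbitrary random walks, proved in section 2. The law of the initial stock is obtained from the following function. It solves the differential equation of [8], which also governs the thresholds in [2].

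**DEFINITION 1** Define $A(x)$ for $0\le x\le1$ by
$$\int_{A(x)}^1\frac{du}{b+k(u)}=x,$$
and put $A(x)=0$ for $x>1$. Thus $A(0)=1$ and $A(1)=0$. On $[0,1]$ write
$$a(x)=-A'(x)=b+k(A(x)).$$

**LEMMA 1**

(a) $A$ is nonincreasing and convex on $[0,\infty)$. On $[0,1]$ the function $a$ is concave and decreases from $1+b$ to $b$.

(b) For $0\le x<1$ we have $A(x+\frac12)-A(x)+\frac12a(x)\le b$.

**PROOF** (a) The function $k$ increases from $0$ to $1$, so $a$ decreases from $1+b$ to $b$. Hence $A$ is convex, also across $x=1$. For $x<1$ write $A(x)=e^{-\lambda}$. Then $a'=-\lambda a$ and $\lambda'=a/A=be^\lambda+1+\lambda$, so
$$a''=a\,(\lambda^2-\lambda-1-be^\lambda).$$
The maximum of $(\lambda^2-\lambda-1)e^{-\lambda}$ on $[0,\infty)$ is $5e^{-3}<b$. Therefore $a''<0$.

(b) If $x\le\frac12$, the left side equals $\int_0^{1/2}(a(x)-a(x+u))\,du$. By concavity this is at most $\frac14(a(x)-a(x+\frac12))\le\frac14<b$. If $x>\frac12$, the left side equals $\frac12(b+e^{-\lambda}(\lambda-1))\le\frac12(b+e^{-2})<b$. Q.E.D.

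The next lemma will let us divide the demands into two classes, which are estimated in different ways.

**LEMMA 2** Let $0\le x<1$ and $0<s\le1$, and put $c=k(A(x))$ and $\varphi(s)=A(x)-A(x+s)$. If $\varphi(s)<cs$, then for every $\mu>0$

$$e^{-\mu}\bigl(1+\mu(1-s)e^{-\mu s}\bigr)+\mu\varphi(s)\ge c. \tag{1.5}$$

**PROOF** Write $\alpha=A(x)=e^{-\lambda}$, $B=A(x+s)$ and $u=\mu-\lambda$. Since $c=\alpha(1+\lambda)$, inequality (1.5) is the same as

$$\alpha(e^{-u}-1+u)+\mu(1-s)e^{-\mu(1+s)}\ge\mu B. \tag{1.6}$$

This is clear if $B=0$. Assume $B>0$, so that $x+s<1$.

The concavity of $a$ gives $\varphi(s)\ge\frac s2(a(x)+a(x+s))=\frac s2(2b+c+k(B))$. The hypothesis therefore implies

$$k(B)<c-2b. \tag{1.7}$$

We draw three consequences.

(i) *$\lambda<6/5$, and hence $\alpha>0.3$.* Indeed, $c>2b>0.68>k(e^{-6/5})$.

(ii) *$B<\alpha/9$.* Indeed,
$$c-k(\alpha/9)=\tfrac89e^{-\lambda}\bigl(1+\lambda-\tfrac18\ln9\bigr)\le\tfrac89\,9^{-1/8}<0.68<2b,$$
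so $k(B)<k(\alpha/9)$ by (1.7).

(iii) *$(1-s)\alpha^2\ge\frac32B$.* By (1.7), $a(x+s)<c-b<\frac23$. Hence $B=\int_{x+s}^1a\le\frac23(1-x-s)$. Also $1-\alpha=\int_0^xa\le(1+b)x$. Using (ii) and $9/(1+b)>\frac{13}2$, we obtain
$$
\begin{aligned}
(1-s)\alpha^2&=(1-x-s)\alpha^2+x\alpha^2\\
&\ge B\bigl(\tfrac32\alpha^2+\tfrac{13}2\alpha(1-\alpha)\bigr)\\
&=B\bigl(\tfrac32+(1-\alpha)(5\alpha-\tfrac32)\bigr).
\end{aligned}
$$
By (i) this is at least $\frac32B$.

Now (iii) gives $(1-s)e^{-\mu(1+s)}\ge(1-s)\alpha^2e^{-2u}\ge\frac32Be^{-2u}$. So (1.6) follows from
$$\alpha(e^{-u}-1+u)\ge\mu B\bigl(1-\tfrac32e^{-2u}\bigr).$$
There is nothing to prove unless the right side is positive, and then $u>0$. By (i) and (ii) it suffices to show

$$9(e^{-u}-1+u)\ge\bigl(u+\tfrac65\bigr)\bigl(1-\tfrac32e^{-2u}\bigr),\qquad u>0. \tag{1.8}$$

For $u\ge1$, convexity shows that the left side is at least $9u/e>u+\frac65$.

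For $0<u\le1$, the left side is at least $\frac32(3u^2-u^3)$. The tangent inequality $e^{-2u}\ge\frac12(1+\ln2-2u)$ gives $1-\frac32e^{-2u}\le\frac32(u-\frac16)$. Finally,
$$3u^2-u^3-\bigl(u+\tfrac65\bigr)\bigl(u-\tfrac16\bigr)=\tfrac15-\tfrac u{30}-u(1-u)^2\ge\tfrac15-\tfrac1{30}-\tfrac4{27}>0.$$
Q.E.D.

## 2. DERIVATION OF FUNDAMENTAL INEQUALITY

Throughout this section $0<\delta<1$ and $\kappa=1-\delta$. Let $Y$ be a random variable with $-\kappa\le Y\le\delta$, and let $Y_1,Y_2,\dots$ be independent copies of it. In section 3, $Y$ will be supply minus demand in one period, measured in units of $N$.

**DEFINITION 2** For real numbers $z_1,\dots,z_t$ put
$$U(z_1,\dots,z_t)=\max\sum_{J}\Bigl(\sum_{j\in J}z_j-\kappa\Bigr).$$
The maximum is over all families of disjoint intervals $J\subset\{1,\dots,t\}$, including the empty family. The *loss rate* of $Y$ is
$$\ell(Y)=\liminf_{t\to\infty}\frac1t\,E\,U(Y_1,\dots,Y_t).$$

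The functional $U$ is the upward truncated variation of the partial sums [10]. It is convex, being a maximum of affine functions. It does not decrease when the sequence is extended. It does not increase when blocks of consecutive terms are replaced by their sums, an empty block being replaced by $0$. The empty family and the single interval $\{1,\dots,t\}$ show that $\ell(Y)\ge\max\{0,EY\}$.

**THEOREM 2** For every $Y$ with $-\kappa\le Y\le\delta$ and every $\xi\in[\delta,1]$,

$$E\,A(\xi-Y)-A(\xi)\le b\delta+\ell(Y). \tag{2.1}$$

**REMARK 1** The left side of (2.1) is linear in the law of $Y$, whereas $\ell(Y)$ depends on that law in a complicated way. The theorem thus provides a family of linear lower bounds for the loss rate, one for each $\xi$.

The proof uses two lemmas. The first says that $U$ bounds the overflow of a dam of capacity $\kappa$.

**LEMMA 3** Let $x_0=0$, and for $1\le j\le t$ put
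$$x_j=\min\{\kappa,(x_{j-1}+z_j)^+\},\qquad o_j=(x_{j-1}+z_j-\kappa)^+.$$
Then $\sum_jo_j\le U(z_1,\dots,z_t)$.

**PROOF** Attach each $j$ with $o_j>0$ to the last index $i<j$ with $x_i=0$. For each $i$ that occurs, let $j(i)$ be the last index attached to it. The intervals $J=\{i+1,\dots,j(i)\}$ are disjoint and contain every $j$ with $o_j>0$.

On such an interval $x_j>0$, so $x_j=x_{j-1}+z_j-o_j$. Since $x_i=0$ and $x_{j(i)}=\kappa$, summation gives $\sum_{j\in J}z_j-\kappa=\sum_{j\in J}o_j$. Q.E.D.

**LEMMA 4** Let $L$ be a Borel subset of $[-\kappa,0)$. Suppose that
$$q=P(Y\in L)>0\qquad\text{and}\qquad\eta=E(Y;\,Y\notin L)>0.$$
Put $\mu=q\kappa/\eta$, and let $S$ have the law of $-Y/\kappa$ given $Y\in L$. Then

$$\ell(Y)\ge\eta\,e^{-\mu}\Bigl(1+\mu\,E\bigl((1-S)e^{-\mu S}\bigr)\Bigr). \tag{2.2}$$

**PROOF** Call a step in $L$ a *drop*. The sequence $(Y_j)$ consists of a run of other steps, possibly empty, then a drop, then another run, and so on. Let $Z_j$ be the sum of the $j$-th run and $-\kappa S_j$ the $j$-th drop. All runs and drops are independent. The length of a run is geometric on $\{0,1,\dots\}$ with mean $(1-q)/q$, and each of its steps has mean $\eta/(1-q)$.

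A Poisson variable whose parameter is exponentially distributed is geometric. We may therefore construct the runs from i.i.d. exponential variables $W_j$ of mean $(1-q)/q$, taking the $j$-th length to be Poisson with parameter $W_j$. Then
$$\bar Z_j=E(Z_j\mid W_j)=\frac{\eta}{1-q}\,W_j$$
is exponential with mean $\eta/q=\kappa/\mu$.

Let $T_m$ be the index of the $m$-th drop. Replace each run by its sum, and apply Jensen's inequality conditionally on all the $W_j$ and $S_j$. This gives

$$E\,U(Y_1,\dots,Y_{T_m})\ge E\,U(\bar Z_1,-\kappa S_1,\dots,\bar Z_m,-\kappa S_m). \tag{2.3}$$

Apply Lemma 3 to the sequence on the right. For $j\ge2$, the content of the dam just before the step $\bar Z_j$ is at least $\kappa R_j$, where
$$R_j=\bigl(\min\{1,\bar Z_{j-1}/\kappa\}-S_{j-1}\bigr)^+.$$
The variable $R_j$ lies in $[0,1]$ and is independent of $\bar Z_j$. The expected overflow at this step is therefore at least
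$$E(\kappa R_j+\bar Z_j-\kappa)^+=\frac\kappa\mu\,e^{-\mu}\,Ee^{\mu R_j}.$$
Moreover,
$$E\bigl(e^{\mu R_j}\mid S_{j-1}=s\bigr)=1+\int_0^{1-s}\mu e^{\mu u}e^{-\mu(s+u)}\,du=1+\mu(1-s)e^{-\mu s}.$$
Since $\kappa/\mu=\eta/q$, the right side of (2.3) is at least $(m-1)/q$ times the right side of (2.2).

Finally fix $0<\varepsilon<1$ and take $m=\lfloor(1-\varepsilon)qt\rfloor$. Then $T_m/t\to1-\varepsilon$ in $L^2$, so $E(T_m;\,T_m>t)=o(t)$. As $0\le U(Y_1,\dots,Y_{T_m})\le\delta T_m$, we get
$$E\,U(Y_1,\dots,Y_t)\ge E\,U(Y_1,\dots,Y_{T_m})-o(t).$$
Divide by $t$, let $t\to\infty$, and then let $\varepsilon\to0$. Q.E.D.

**PROOF of THEOREM 2** Put $x=\xi-\delta/2\in(0,1)$, and let $c$ and $\varphi$ be as in Lemma 2, with $\varphi(0)=0$. Write $y^+$ and $y^-$ for the positive and negative parts of $y$. We shall prove

$$\ell(Y)\ge c\,EY^+-\kappa\,E\varphi(Y^-/\kappa) \tag{2.4}$$

and, for every $y\in[-\kappa,\delta]$,

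$$A(\xi-y)-A(\xi)\le b\delta+c\,y^+-\kappa\,\varphi(y^-/\kappa). \tag{2.5}$$

Taking expectations in (2.5) and using (2.4) then gives (2.1).

*Proof of (2.4).* Let $L$ be the set of $y\in[-\kappa,0)$ for which $s=-y/\kappa$ satisfies $\varphi(s)<cs$. Define $q$ and $\eta$ as in Lemma 4. We claim that

$$\ell(Y)\ge c\eta-\kappa\,E\bigl(\varphi(Y^-/\kappa);\,Y\in L\bigr). \tag{2.6}$$

If $\eta\le0$, the right side is nonpositive. If $\eta>0$ and $q=0$, then $\ell(Y)\ge EY=\eta\ge c\eta$. In the remaining case, Lemmas 4 and 2 give
$$\ell(Y)\ge\eta\bigl(c-\mu\,E\varphi(S)\bigr)=c\eta-\kappa q\,E\varphi(S),$$
which is (2.6).

For negative $y\notin L$ we have $cy\ge-\kappa\varphi(y^-/\kappa)$ by the definition of $L$. Hence
$$c\eta\ge c\,EY^+-\kappa\,E\bigl(\varphi(Y^-/\kappa);\,Y\notin L\bigr),$$
and (2.4) follows.

*Proof of (2.5).* Suppose first that $0\le y\le\delta$. The function $a$ is decreasing and concave on $[\xi-\delta,\xi]$, and $x$ is the midpoint of this interval. Therefore
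$$A(\xi-y)-A(\xi)\le\frac y\delta\int_{\xi-\delta}^{\xi}a\le y\,a(x)=y(b+c)\le b\delta+cy.$$

Now let $y=-\kappa s$ with $0<s\le1$. Then $\xi-y=\kappa(x+s)+\delta(x+\frac12)$. The convexity of $A$ gives
$$A(\xi-y)\le\kappa A(x+s)+\delta A(x+\tfrac12),\qquad A(\xi)\ge A(x)-\tfrac\delta2\,a(x).$$
Subtracting, and using Lemma 1(b), we obtain
$$A(\xi-y)-A(\xi)\le-\kappa\varphi(s)+\delta\bigl(A(x+\tfrac12)-A(x)+\tfrac12a(x)\bigr)\le-\kappa\varphi(s)+b\delta.$$
Q.E.D.

## 3. SEQUENTIAL SELECTION PROCESS

If $w=N$, the periods are unrelated and $v_N(t)=M(t)=tG$. In proving Theorem 1(a) we may therefore assume $w<N$. Put $\delta=w/N$ and $\kappa=1-\delta$.

For a price $p\ge0$, define the *demand* and the normalized surplus by
$$D(p)=\#\{1\le r\le N:\Delta h(r,\theta)>p\},\qquad Y(p)=\frac{w-D(p)}N\in[-\kappa,\delta].$$
By (1.1),

$$h(r,\theta)=\int_0^\infty\min\{r,D(p)\}\,dp. \tag{3.1}$$

Both $g$ and $G$ will be compared with the integral of

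$$\tau(p)=\min\bigl\{E\,D(p),\ w-N\ell(Y(p))\bigr\}. \tag{3.2}$$

### 3.1 Finite time horizon process

Put $y_i(t)=v_i(t)-v_{i-1}(t)$ for $1\le i\le N$, and $y_i(t)=0$ for $i>N$. The first assertion below is the monotonicity property used in [7]. We include its proof because we need the accompanying formula.

**LEMMA 5** For every $t$, the sequence $y_i(t)$ is nonnegative and nonincreasing in $i$. For $t\ge1$, let $n(p)=\#\{i:y_i(t-1)>p\}$. Then

$$v_i(t)=v_w(t-1)+\int_0^\infty E\min\bigl\{i,\ (n(p)-w)^++D(p)\bigr\}\,dp. \tag{3.3}$$

**PROOF** The first assertion is trivial for $t=0$. Assume it for $t-1$.

The maximum in (1.2) equals $v_w(t-1)$ plus the sum of the $i$ largest entries of the two nonincreasing lists
$$\Delta h(1,\theta),\dots,\Delta h(N,\theta)\qquad\text{and}\qquad y_{1+w}(t-1),\dots,y_{N+w}(t-1).$$
Exactly $D(p)+(n(p)-w)^+$ of these entries exceed $p$. This proves (3.3). The right side of (3.3) is nondecreasing and concave in $i$, which completes the induction. Q.E.D.

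**LEMMA 6** For every $t$ we have $v_N(t)\ge\Gamma\,t\int_0^\infty\tau(p)\,dp$.

**PROOF** Put $\psi(j)=\Gamma N\,(1-A(j/N))$ for $j\ge0$. By Lemma 1(a), $\psi$ is concave and nondecreasing, and its slope is at most $\Gamma(1+b)=1$. Also $\psi(0)=0$, and $\psi(j)=\Gamma N$ for $j\ge N$.

Consequently there is a random stock $I\in\{0,\dots,N\}$ with $P(I\ge i)=\psi(i)-\psi(i-1)$ for $i\ge1$. It satisfies $E\min\{I,j\}=\psi(j)$ for all integers $j\ge0$. We take $I$ independent of the observations and put $\Psi(t)=E\,v_I(t)$.

With $n(p)$ as in Lemma 5,
$$v_i(t-1)=v_0(t-1)+\int_0^\infty\min\{i,n(p)\}\,dp.$$
Use this identity at $i=w$ and at $i=I$, and use (3.3) at $i=I$. The result is

$$\Psi(t)-\Psi(t-1)=\int_0^\infty H(n(p),p)\,dp, \tag{3.4}$$

where
$$H(n,p)=\min\{w,n\}+E\,\psi\bigl((n-w)^++D(p)\bigr)-\psi(n).$$

We show that $H(n,p)\ge\Gamma\tau(p)$ for *every* $n\in\{0,\dots,N\}$, so that nothing more need be known about $n(p)$.

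If $n<w$, we use $\psi(n)\le n$ and $\psi(j)\ge\Gamma j$ for $0\le j\le N$. These give
$$H(n,p)\ge E\,\psi(D(p))\ge\Gamma\,E\,D(p).$$

If $n\ge w$, apply Theorem 2 with $\xi=n/N$. Since $1-\Gamma b=\Gamma$,
$$
\begin{aligned}
H(n,p)&=w-\Gamma N\bigl(E\,A(\xi-Y(p))-A(\xi)\bigr)\\
&\ge w-\Gamma bw-\Gamma N\ell(Y(p))\\
&=\Gamma\bigl(w-N\ell(Y(p))\bigr).
\end{aligned}
$$

Thus each increment (3.4) is at least $\Gamma\int_0^\infty\tau(p)\,dp$. The lemma follows because $\Psi(0)=0$ and $v_N(t)\ge\Psi(t)$. Q.E.D.

### 3.2 Infinite time horizon process

**LEMMA 7** We have $G\le\int_0^\infty\tau(p)\,dp$.

**PROOF** Let $D_j(p)$ and $Y_j(p)$ be the values belonging to $\theta_j$. For a plan satisfying (1.3), put $s_j(p)=\min\{r_j,D_j(p)\}$. By (3.1) the reward of the plan is $\int_0^\infty\sum_js_j(p)\,dp$.

Fix $p$ and a family of $\nu$ disjoint intervals $J\subset\{1,\dots,t\}$. On these intervals use $s_j\le D_j=w-NY_j$. The remaining periods form at most $\nu+1$ intervals $J'$, and on each of them (1.3) gives $\sum_{j\in J'}s_j\le w|J'|+N\kappa$. Therefore
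$$\sum_{j=1}^ts_j\le wt+N\kappa-N\sum_J\Bigl(\sum_{j\in J}Y_j-\kappa\Bigr).$$
Choose the best family, and note also that $\sum_js_j\le\sum_jD_j$. Both bounds are independent of the plan, so
$$\frac{M(t)}t\le\int_0^\infty\min\Bigl\{E\,D(p),\ w+\frac{N\kappa}t-\frac Nt\,E\,U(Y_1(p),\dots,Y_t(p))\Bigr\}\,dp.$$
The integrand is at most $E\,D(p)$, whose integral is $E\,h(N,\theta)<\infty$. The reverse Fatou lemma completes the proof. Q.E.D.

**PROOF of THEOREM 1** Part (a) follows from Lemmas 6 and 7.

For (b), let $\theta\ge0$ be a scalar, and put $u_0=0$ and $u_n=E\max\{\theta,u_{n-1}\}$. Thus $u_n$ is the optimal stopping value of $n$ independent copies of $\theta$. We use the following result of Hill and Kertz [6] and Kertz [8]: for every $\varepsilon>0$ there are an $n$ and a law of $\theta$ with finite mean such that

$$u_n<(\Gamma+\varepsilon)\,E\max\{\theta_1,\dots,\theta_n\}. \tag{3.5}$$

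By truncation we may take $\theta$ bounded. Let $N=nw$ and $h(r,\theta)=\theta r$.

Comparing the two lists in the proof of Lemma 5 gives $y_i(t)=E\max\{\theta,y_{i+w}(t-1)\}$ for $1\le i\le N$. By induction, $y_i(t)\le u_j$ whenever $i+jw>N$. In particular $y_i(t)\le u_n$ for all $i\ge1$. Hence
$$v_0(t)-v_0(t-1)=\sum_{i=1}^wy_i(t-1)\le wu_n,\qquad v_N(t)\le v_0(t)+Nu_n,$$
and so $g\le wu_n$.

For each $j\le t-n+1$, let the prophet spend $w$ units in the best of the periods $j,\dots,j+n-1$. An interval $J$ then receives at most $w(|J|+n-1)$ units, so (1.3) holds. Thus $G\ge w\,E\max\{\theta_1,\dots,\theta_n\}$, and (3.5) gives (b). Q.E.D.

**REMARK 2** Apply part (a) to the linear rewards just considered, with an arbitrary integrable $\theta\ge0$. It yields $u_n\ge\Gamma\,E\max\{\theta_1,\dots,\theta_n\}$, the theorem of [2], which was not used above.

**REMARK 3** With $i$ units in stock and $t$ periods to go, it is optimal to spend the $r$-th unit when $\Delta h(r,\theta)>y_{i-r+1+w}(t-1)$. These critical numbers are nondecreasing in $r$ and can be posted as a price list. The guarantee therefore also holds for the welfare of buyers who keep $\theta$ private and maximize their own surplus. When $N=nw$, the model also describes goods that expire after $n$ periods and are issued oldest first.

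**REMARK 4** The inequality $g\ge\Gamma G$ remains true for a divisible resource. Let $0<w\le N$ be real, and let $h(\cdot,\theta)$ be continuous, nondecreasing and concave on $[0,N]$, with $h(0,\theta)=0$ and $E\,h(N,\theta)<\infty$. Apply Theorem 1 with units of size $\varepsilon$, rounding $w$ and $N$ down. Any plan of the prophet becomes feasible in this model if it is multiplied by $1-\varepsilon/w$ and rounded down. This loses at most a fraction $\varepsilon/w$ of the reward, plus $E\,h(\varepsilon,\theta)$ per period. Let $\varepsilon\to0$.

## 4. APPLICATIONS

### 4.1 Inventory problem

In section 4.3 of [7], a material is consumed at the rate of $w$ units a day, the warehouse holds $N$ units, and no shortage is allowed. With $j$ units on hand one buys $r$ units, where $(w-j)^+\le r\le N-j$, at the cost $f(r,\theta)$. We consider the quantity-premium case, with marginal prices bounded by a constant $P$:
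$$f(0,\theta)=0,\qquad 0\le\Delta f(1,\theta)\le\dots\le\Delta f(N,\theta)\le P.$$
Let $C$ be the minimum long-run expected cost per day, and let $C^*$ be the same quantity for a purchaser who knows all future prices.

**COROLLARY 1** We have
$$Pw-C\ge\Gamma\,(Pw-C^*).$$
That is, the optimal rule secures a fraction $\Gamma$ of the saving that foresight would achieve against always paying $P$. For each $w$, no larger constant is valid for all capacities and all such costs.

**PROOF** Take the free space $i=N-j$ as the stock, and put $h(r,\theta)=Pr-f(r,\theta)$. Then (1.1) holds.

The only difference from section 1 is the requirement $r\ge i+w-N$. Raising $r$ to this level leaves the next state of section 1 unchanged and does not lower $h$. The requirement therefore affects neither $g$ nor $G$.

A plan without shortage buys $wt+O(N)$ units in $t$ days. Hence $g=Pw-C$ and $G=Pw-C^*$, and Theorem 1(a) applies. For sharpness, take $\theta$ from Theorem 1(b), let $P$ be an upper bound for it, and put $f(r,\theta)=(P-\theta)r$. Q.E.D.

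### 4.2 Customer selection problem

In section 4.4 of [7], $m$ customers arrive in each period, and each needs $\omega$ periods of service. Accepting $r$ of them yields a nondecreasing concave profit $h(r,\theta)$, with $h(0,\theta)=0$. It moves the backlog from $j$ to $(j+r\omega-1)^+$, which must not exceed $N$. Assume $1\le\omega\le N+1$ and $E\,h(m,\theta)<\infty$. Let $g$ and $G$ be the optimal long-run profits per period without and with foresight.

**COROLLARY 2** We have
$$g\ge\Gamma\Bigl(1-\frac{\omega-1}{N+1}\Bigr)G.$$
For $\omega=1$ the constant $\Gamma$ is the largest one valid for all $N$, $m$ and profit distributions.

**PROOF** Put $K=N+1$. The free capacity $K-j$ behaves as the stock of section 1 with $w=1$, each customer taking $\omega$ units. For $\omega=1$ both assertions are therefore Theorem 1.

For general $\omega$, extend $h(\cdot,\theta)$ to $[0,\infty)$, linearly between integers and as a constant beyond $m$. Consider the auxiliary model of section 1 with supply $1$, capacity $K'=K-\omega+1$ and reward $h(r/\omega,\theta)$. Denote its values by $g'$ and $G'$.

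We use the following rounding. Given a plan with partial sums $R_j$, an integer $d\ge1$ and an independent uniform variable $u\in[0,1)$, replace $r_j$ by
$$d\bigl(\lfloor u+R_j/d\rfloor-\lfloor u+R_{j-1}/d\rfloor\bigr).$$
The new amount is one of the multiples of $d$ adjacent to $r_j$, and its mean is $r_j$. The sum over any interval rises by less than $d$. The rounding needs no knowledge of the future.

Round an optimal policy of the auxiliary model with $d=\omega$. The result satisfies (1.3) with capacity $K$ and has the same expected reward. (If it calls for more than $m$ customers, accept $m$.) Hence $g\ge g'$.

Conversely, express a prophet's plan for the original problem in units of capacity and multiply it by $K'/K$. The scaled plan satisfies (1.3) with capacity $K'$, and by concavity it keeps at least the fraction $K'/K$ of the reward. Rounding with $d=1$ preserves the integer bounds (1.3) and the expected reward. Hence $G'\ge(K'/K)G$.

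Theorem 1(a) gives $g'\ge\Gamma G'$, and the corollary follows. Q.E.D.

### 4.3 Target attacking problem

In the problem of Mastran and Thomas [11], generalized in section 4.1 of [7], $N$ weapons are spent on $t$ successive targets with concave returns. With constant resupply, Theorem 1 applies directly. In the original problem there is no resupply, so that $w=0$ in (1.2) and (1.3).

For linear rewards this is ordinary optimal stopping, and the worst ratio is $\Gamma$. For concave rewards the ratio is at least $1-1/e$ by [4]. We show that it can be strictly smaller than $\Gamma$. The construction adapts an example of Correa, Saona and Ziliotto [3] for stopping in random order, which has the same limiting ratio. A steady stream of small demands takes the place of their single constant offer.

**THEOREM 3** Let $w=0$. For every $\varepsilon>0$ there are $N$, $t$ and i.i.d. rewards satisfying (1.1) such that
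$$v_N(t)<(\sqrt3-1+\varepsilon)\,M(t).$$

**PROOF** Let $t=N$ and $\alpha=(1+\sqrt3)/2$. With probability $1-\pi$ a target is *ordinary* and yields $\min\{r,1\}$. With probability $\pi$ it is *rare* and yields $\alpha r/(N\pi)$.

The prophet spends everything on a rare target if there is one, and otherwise spends one unit in each period. Hence $\liminf_{\pi\to0}M(N)\ge(1+\alpha)N$.

For a policy without foresight, let $X_j\in\{0,1\}$ indicate that an ordinary target is attacked in period $j$. The stock in period $j$ is independent of $\theta_j$ and is at most $N-\sum_{i<j}X_i$. The expected total reward is therefore at most
$$
\begin{aligned}
E\sum_{j=1}^N\Bigl(X_j+\frac\alpha N\Bigl(N-\sum_{i<j}X_i\Bigr)\Bigr)
&=\alpha N+E\sum_{j=1}^NX_j\Bigl(1-\frac{\alpha(N-j)}N\Bigr)\\
&\le\alpha N+\frac N{2\alpha}+1.
\end{aligned}
$$
Since $(\alpha+\frac1{2\alpha})/(1+\alpha)=\sqrt3-1$, it suffices to take $N$ large and then $\pi$ small. Q.E.D.

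**REMARK 5** Concavity and the constancy of the supply are also needed in Theorem 1. The following examples are of the kind used in [5] and [9]. In both, $B$ equals $1$ with probability $\pi$ and $0$ otherwise, and $\pi\to0$.

(a) *Increasing returns.* Let $w=1$. Let the reward be $1+B/(N\pi)$ for $r=N$, and $0$ for $r<N$. A policy that collects rewards with frequency $s\le1/N$ has a full store with frequency at most $1-(N-1)s$. It therefore earns at most
$$s+\frac{1-(N-1)s}N\le\frac{N+1}{N^2}$$
per period. The prophet can collect almost every bonus and fill the gaps between bonuses, earning $2/N-o(1)$. The ratio approaches $1/2$ as $N$ grows.

(b) *Random supply.* Let $N=1$, and let a unit arrive in each period independently with probability $\gamma$. Let the reward for a unit be $1+\gamma B/\pi$. If a policy holds a unit with frequency $\rho$ and spends it with frequency $s$, then $s=\gamma(1-\rho+s)$. It earns at most $s+\gamma\rho\le\gamma/(1-\gamma)$ per period. The prophet spends each unit in the best period before the next arrival and earns $2\gamma-o(1)$. The ratio approaches $1/2$ as $\gamma\to0$.

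**REMARK 6** Theorem 1 is sharp over all capacities, but it does not give the best constant for each fixed value of $N/w$. The exact constant for the problem without resupply also remains open. By [4] and Theorem 3 it lies in $[1-1/e,\ \sqrt3-1]$.
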